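\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,float}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\title{An Instance-Wise Optimal Convex Counterpart for Multiobjective Interval Optimization with Coordinatewise Interchanging Boundary Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we study \emph{multiobjective interval optimization problems} (MIOPs) whose boundary functions interchange on the coordinate hyperplanes. Each of the $m$ objectives is the sum of a smooth interval-valued map, with boundary Hessians between $\mu I$ and $LI$, and a known interval term. The radius of that term is nondecreasing in $|x_1|,\ldots,|x_n|$, with slopes at most $\varrho$ and curvature at most $\mu$. Such problems are nonconvex in general. We associate with each of them a smooth convex problem with $2m$ objectives, and show that on every instance it determines what local evaluations of the smooth part can prove. An objective vector that the convex problem does not attain is ruled out by values and gradients at one point. A vector that it attains with a margin of order $m\log(2mT)\,\varrho^2/\mu$ cannot be ruled out by derivatives of any order at $T$ points. Here the Hessian bound known to the method is any $L'>L$, and the margin is independent of the dimension. We also give an algorithm that covers the whole efficient set up to the factor $\sqrt{\mu/L}$ in the lower interval terms and a dimension-free additive error, and we prove that a better factor requires exponentially many evaluations. Finally, we apply the algorithm to a portfolio problem with short sales.
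\end{abstract}

\section{Introduction}\label{sec:intro}
When the coefficients of a model are known only within bounds, its objectives become \emph{interval-valued maps} (IVMs). A decision is then judged by the lower and the upper boundary function of each objective. If all these functions are convex, an MIOP with $m$ objectives is an ordinary convex problem with $2m$ objectives.

This reduction already fails for the term $[1,2]\odot x_j$. The functions $x_j$ and $2x_j$ interchange at $x_j=0$, and the lower boundary function has a concave kink there. With such a term in each of $n$ variables, the problem splits into $2^n$ convex pieces, and a locally optimal point may be far from the efficient set.

Our objective is to determine how much of the efficient set of such a problem can be computed, and how much can be certified, without exponentially many evaluations. We first review related work.

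\subsection{Literature Survey}
Fliege et al.\ \cite{FDS} introduced the Newton method for real-valued multiobjective problems. Upadhyay et al.\ \cite{UPL} applied it to MIOPs through the sums of the boundary functions. Mondal, Ghosh and Kim \cite{MGK} proposed a Newton method based on the generalized Hukuhara ($gH$) gradient and Hessian. Conjugate gradient \cite{MGLL,MGPZ} and proximal gradient \cite{JS} methods have also been developed. All these methods aim at Pareto critical points. On the global side, the best-case value of a convex quadratic program with interval data is NP-hard to compute \cite{Hladik}. Ben-Tal and Nemirovski \cite{BN} measured approximations of interval problems by the factor by which the intervals must be shrunk, and we use a measure of the same kind.

Lower bounds on the number of evaluations go back to Nemirovski and Yudin \cite{NY}. The closest results known to us are those of Basu et al.\ \cite{BJKM} for mixed-integer convex optimization. They are exponential in the number of integer variables, but concern specially constructed instances. Vondr\'ak \cite{Von} converted gaps of relaxations into oracle lower bounds for submodular maximization. Bandeira et al.\ \cite{BKW} used hidden solutions to argue that certification is hard. Instance-dependent bounds for certified optimization of Lipschitz functions appear in \cite{BCG}.

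Several of our tools are standard. Moving a diagonal quadratic from a convex term into a nonconvex one before convexifying is common in mixed-integer programming \cite{FG}. Rounding with few exceptional coordinates is the Shapley--Folkman argument \cite{AE,UB}. Our rounding walk is a form of the cube method \cite{DT}; see \cite{Bansal} for concentration of related walks. Covering an efficient set by a grid of targets follows \cite{PY}.

\subsection{Motivation and Work Done}
The stated aim of \cite{MGK} is to capture almost all efficient solutions of an MIOP. Its concluding section considers whether an MIOP is equivalent to a conventional problem with $2m$ objectives, and names the interchange of boundary functions as an obstacle. We show that these two matters have a common answer.

We consider a smooth strongly convex IVM $F$ plus a known interval term that interchanges on the coordinate hyperplanes, under assumptions (A1) and (A2) of Section \ref{sec:prelim}. Our lower bounds apply to all methods that learn $F$ by local evaluations, including Newton-type methods with arbitrary restarts. They do not apply to methods that read a formula for $F$. The contributions are as follows.
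\begin{enumerate}
\item[(i)] We construct a smooth convex problem with $2m$ objectives, called the \emph{convex counterpart}. Our main result, Theorem \ref{thm:main}, holds for \emph{every} problem whose Hessians stay uniformly below the bound known to the method. It says that $T$ evaluations certify no better bound on the efficient values than the counterpart does, up to an error that is logarithmic in $T$ and independent of $n$. By comparison, the gap between the two problems can grow linearly with $n$.
\item[(ii)] We give an algorithm that covers the whole efficient set. Up to dimension-free additive errors, it matches all upper boundary functions, and it matches all lower ones after the argument of the interval term is scaled by $\sqrt{\mu/L}$ (Theorem \ref{thm:cover}).
\item[(iii)] We show that the algorithm is optimal for every admissible comparison term. Whatever any method guarantees with $T$ evaluations, the algorithm guarantees up to a logarithmic error, under any strictly smaller Hessian bound (Theorem \ref{thm:universal}). We also show that the factor in (ii) is sharp (Theorem \ref{thm:sharp}).
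\item[(iv)] We extend (i) to sums of arbitrary Lipschitz IVMs of one variable on a compact box, with any number of interchanges (Theorem \ref{thm:separable}).
\end{enumerate}

\subsection{Delineation}
Section \ref{sec:prelim} fixes the problem class and the model of computation. Section \ref{sec:method} develops the counterpart and the algorithm. Section \ref{sec:complexity} proves their optimality. Section \ref{sec:application} treats a portfolio problem, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean norm and $|x|:=(|x_1|,\ldots,|x_n|)^\top$. Inequalities are componentwise for vectors and in the semidefinite order for symmetric matrices. A scalar added to a vector is added to each component.

\subsection{Interval Analysis}
For intervals $S=[\underline s,\overline s]$ and $V=[\underline v,\overline v]$ and a real $t$, we put $S\oplus V:=[\underline s+\underline v,\overline s+\overline v]$ and $S\odot t:=\{st:s\in S\}$, as in \cite{Moore}. We write $S\preceq V$ if $\underline s\le\underline v$ and $\overline s\le\overline v$. For $\rho\ge0$,
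\begin{equation}\label{eq:coef}
[a-\rho,a+\rho]\odot t=[\,at-\rho|t|,\ at+\rho|t|\,].
\end{equation}
Hence a polynomial with interval coefficients equals $[c(x)-w(|x|),c(x)+w(|x|)]$, where $c$ and $w$ are polynomials and $w$ has nonnegative coefficients.

\subsection{Multiobjective Interval Optimization Problem}
Let $U:=\{x\in\R^n:|x|\le M\}$ with $M\in(0,\infty]^n$, and let $U_+:=U\cap\R^n_+$. We consider
\begin{equation}\label{eq:miop}
\min_{x\in U}\ (G_1(x),\ldots,G_m(x))^\top,\qquad G_i(x):=F_i(x)\oplus[-w_i(|x|),w_i(|x|)].
\end{equation}
We fix $0<\mu<L$ and $\varrho>0$, put $\kappa:=L/\mu$, and assume the following.
\begin{enumerate}
\item[(A1)] The boundary functions $\underline F_i\le\overline F_i$ of $F_i$ are $C^2$ on $\R^n$, with Hessians between $\mu I$ and $LI$. We then write $F\in\F(\mu,L)$.
\item[(A2)] Each $w_i\ge0$ is $C^2$ on $U_+$, with $0\le\partial_jw_i\le\varrho$ and $-\mu I\le\nabla^2w_i\le\mu I$.
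\end{enumerate}
We list the boundary functions as vectors in $\R^{2m}$, indexed by $l$:
\[
f:=(\underline F_1,\overline F_1,\ldots,\underline F_m,\overline F_m),\qquad
\phi:=(-w_1,w_1,\ldots,-w_m,w_m),\qquad \Phi(x):=f(x)+\phi(|x|).
\]
Thus $G_i(x)\preceq G_i(y)$ for all $i$ if and only if $\Phi(x)\le\Phi(y)$. We also put $h_l:=f_l-\frac\mu2\|\cdot\|^2$, so that $0\le\nabla^2h_l\le(L-\mu)I$.

\begin{definition}
A \emph{target} $\tau\in\R^{2m}$ is \emph{attained} if $\Phi(x)\le\tau$ for some $x\in U$. A point $y\in U$ is \emph{Pareto optimal}, or \emph{efficient}, if no other $x\in U$ satisfies $\Phi(x)\le\Phi(y)$.
\end{definition}

\begin{remark}
Pareto criticality in the sense of \cite{MGK} does not certify efficiency, even for the test problem I-BK1 of that paper:
\[
G_1=[0.1,0.2]\odot x_1^2\oplus[0.1,0.3]\odot x_2^2,\qquad
G_2=[0.1,0.3]\odot(x_1-5)^2\oplus[0.1,0.5]\odot(x_2-5)^2 .
\]
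At $(3.5,1.5)$ the $gH$-gradients are $[0.7,1.4]\times[0.3,0.9]$ and $[-0.9,-0.3]\times[-3.5,-0.7]$. Their interiors contain the opposite vectors $\pm(0.8,0.8)$, so the point is Pareto critical. Its value $([1.45,3.125],[1.45,6.8])$ is strictly dominated by the value $([1.152,2.88],[1.352,5.408])$ at $(2.4,2.4)$.
\end{remark}

\subsection{Methods and Evaluations}
An \emph{evaluation} at $p\in\R^n$ reveals the germ of $F$ at $p$. It therefore gives the values and all existing derivatives of the boundary functions, and hence the $gH$-gradients and $gH$-Hessians. Two maps that coincide near $p$ give the same answer. A \emph{method} knows $U$, the functions $w_i$, and a class $\F(\mu,L')$ that contains $F$. It chooses its evaluation points adaptively, may be randomized, and has unlimited computing power.

We use two known inequalities. If $0\le\nabla^2h\le KI$ on $\R^n$, then \cite[Theorem 2.1.5]{Nes}
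\begin{equation}\label{eq:coco}
h(z)-h(p)-\nabla h(p)^\top(z-p)\ge\tfrac1{2K}\|\nabla h(p)-\nabla h(z)\|^2 .
\end{equation}
If a random variable $X$ lies in an interval of length $2b$, then Hoeffding's lemma \cite{Hoe} gives
\begin{equation}\label{eq:hoeffding}
\E\,e^{t(X-\E X)}\le e^{t^2b^2/2}\quad\text{for all }t\in\R .
\end{equation}

\section{Convex Counterpart Method}\label{sec:method}
In this section, we define the counterpart, show how to round its points, and present the algorithm.

\subsection{The Convex Counterpart}
An approximation guarantee compares $\Phi(x)$ with $f(y)+\psi(|y|)$, where $\psi$ is a weakened form of $\phi$. We therefore define the counterpart for a general term $\psi$.

\begin{definition}
A $C^2$ map $\psi:U_+\to\R^{2m}$ is \emph{admissible} if $|\partial_j\psi_l|\le\varrho$ and $\nabla^2\psi_l\ge-\mu I$ for all $j$ and $l$.
\end{definition}

The map $\phi$ is admissible, and adding a constant preserves admissibility. For $0<\alpha\le1$, the following map is also admissible:
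\[
\phi^\alpha(u):=(-w_1(\alpha u),w_1(u),\ldots,-w_m(\alpha u),w_m(u)).
\]
Let $\Omega:=\{(z,u)\in\R^n\times U_+:-u\le z\le u\}$. The same auxiliary variable $u$ occurs in the Newton subproblem of \cite{MGK}, where it serves the upper boundary function only. We define
\begin{equation}\label{eq:counterpart}
\Gamma^\psi_l(z,u):=f_l(z)+\tfrac\mu2\left(\|u\|^2-\|z\|^2\right)+\psi_l(u)=h_l(z)+\tfrac\mu2\|u\|^2+\psi_l(u).
\end{equation}
The \emph{convex counterpart} of \eqref{eq:miop} is the problem of minimizing the $2m$ functions $\Gamma^\phi_l$ over $\Omega$. It attains the target $\tau$ exactly when
\begin{equation}\label{eq:xi}
\xi(\tau):=\min_{(z,u)\in\Omega}\ \max_{l}\left(\Gamma^\phi_l(z,u)-\tau_l\right)
\end{equation}
is nonpositive. We call $(z,u)\in\Omega$ \emph{$b$-trimmed} if, for each $j$, either $u_j=|z_j|$ or $u_j\le b$.

\begin{lemma}\label{lem:basic}
Let $\psi$ be admissible, and put $R_F:=\frac2\mu\left(\max_l\|\nabla f_l(0)\|+\varrho\sqrt n\right)$.
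\begin{enumerate}
\item[(i)] Each $\Gamma^\psi_l$ is convex, and $\Gamma^\psi(x,|x|)=f(x)+\psi(|x|)$.
\item[(ii)] If $(z,u)\in\Omega$ and $\|u\|>R_F$, then $\Gamma^\psi_l(z,u)>\Gamma^\psi_l(0,0)$ for all $l$. In particular, the minimum in \eqref{eq:xi} is attained.
\item[(iii)] Let $b:=\varrho/\mu$. Replacing each $u_j$ by $\min\{u_j,\max\{|z_j|,b\}\}$ gives a $b$-trimmed pair and increases no $\Gamma^\psi_l$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item (i) follows from \eqref{eq:counterpart}. Since $h_l$ is convex and $\|z\|\le\|u\|$, we have
\[
\Gamma^\psi_l(z,u)-\Gamma^\psi_l(0,0)\ge\tfrac\mu2\|u\|^2-\left(\|\nabla f_l(0)\|+\varrho\sqrt n\right)\|u\|,
\]
which gives (ii). For (iii), note that $\partial\Gamma^\psi_l/\partial u_j\ge\mu u_j-\varrho\ge0$ whenever $u_j\ge b$.
\end{proof}

\subsection{Rounding}
The next lemma serves both the algorithm and the lower bounds.

\begin{lemma}\label{lem:round}
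For $j=1,\ldots,n$, let $\pi_j^0$ be a probability distribution with mean $z_j$ on a finite set $Z_j\subset\R$ of diameter at most $2b$, and let $c_j:Z_j\to\R^d$. There are random distributions $\pi_j$ on $Z_j$, with finitely many possible outcomes and with means $y_j$, such that
\begin{enumerate}
\item[(i)] $\sum_j\int c_j\,d\pi_j=\sum_j\int c_j\,d\pi_j^0$ in every outcome;
\item[(ii)] in every outcome, all but at most $d$ of the $\pi_j$ are point masses;
\item[(iii)] $\E\exp\left(g^\top(y-z)\right)\le\exp\left((d+1)b^2\|g\|^2/2\right)$ for every $g\in\R^n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $r:=d+1$ and start from $\pi_j=\pi^0_j$. While at least $r$ of the $\pi_j$ are not point masses, choose a set $J$ of $r$ such indices and two atoms $s_j\ne t_j$ of each. The $d$ equations
\[
\sum_{j\in J}v_j\left(c_j(t_j)-c_j(s_j)\right)=0
\]
have a nonzero solution $v$. Moving the mass $\lambda v_j$ from $s_j$ to $t_j$ for every $j\in J$ preserves (i). The masses stay nonnegative for $\lambda$ in a compact interval with $0$ in its interior. Choose $\lambda$ at random from its two endpoints, with mean zero. Each such move removes an atom, so the process stops, and then (ii) holds.

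For (iii), put $A_j:=\int e^{rg_jt}\,d\pi_j(t)$ and $V:=\prod_jA_j^{1/r}$. A move changes $A_j$ to $A'_j$ only for $j\in J$, and the conditional mean of $A_j'$ is $A_j$. By the arithmetic--geometric mean inequality,
\[
\frac{V'}{V}\le\frac1r\sum_{j\in J}\frac{A_j'}{A_j},
\]
and the right side has conditional mean $1$. Hence $\E V$ does not increase. Initially, $V\le\exp(g^\top z+rb^2\|g\|^2/2)$ by \eqref{eq:hoeffding}. At the end, $V\ge\exp(g^\top y)$ by Jensen's inequality.
\end{proof}

Let $(z,u)$ be $b$-trimmed and let $a_1,\ldots,a_{2m}\in\R^n$. Take $Z_j:=\{z_j\}$ if $|z_j|=u_j$, and $Z_j:=\{-u_j,u_j\}$ otherwise. Take $c_j(t):=(a_{lj}t)_l\in\R^{2m}$. Then every outcome $y$ of Lemma \ref{lem:round} satisfies
\begin{equation}\label{eq:round}
|y|\le u,\qquad \sum_j(u_j-|y_j|)\le2mb,\qquad |y_j-z_j|\le2b,\qquad a_l^\top(y-z)=0\ \text{ for all }l.
\end{equation}
We call $y$ a \emph{rounding of $(z,u)$ along $a_1,\ldots,a_{2m}$}. It lies in $U$ and is found in at most $n$ moves.

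\subsection{The Algorithm}
The algorithm solves the counterpart by the usual gradient iteration for minimax problems \cite[Section 2.3]{Nes}, takes one step on an upper model, and rounds.

\begin{algorithm}[H]
\caption{Convex counterpart method for the MIOP \eqref{eq:miop}}\label{alg}
\begin{description}
\item[Step 1] (Inputs) Provide an admissible $\psi$, a target $\tau$, a point $z^0\in U$, a radius $R>0$ and a tolerance $\epsilon>0$. Set $N:=\lceil(L-\mu)R^2/(2\epsilon)\rceil$.
\item[Step 2] (Solution of the counterpart) For $k=0,\ldots,N-1$, let $(z^{k+1},u^{k+1})$ minimize over $(z,u)\in\Omega$ the function
\[
\max_l\left\{h_l(z^k)+\nabla h_l(z^k)^\top(z-z^k)+\tfrac\mu2\|u\|^2+\psi_l(u)-\tau_l\right\}+\tfrac{L-\mu}2\|z-z^k\|^2 .
\]
Set $(z,u):=(z^N,u^N)$.
\item[Step 3] (Upper model) Put $\hat f_l(x):=f_l(z)+\nabla f_l(z)^\top(x-z)+\frac L2\|x-z\|^2$. Find a $(\varrho/L)$-trimmed solution $(z',q)$ of
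\[
\hat\xi:=\min_{(z',q)\in\Omega}\ \max_l\left\{\hat f_l(z')+\tfrac L2\left(\|q\|^2-\|z'\|^2\right)+\phi_l(q)-\tau_l\right\}.
\]
\item[Step 4] (Rounding) Return any rounding $x$ of $(z',q)$ along the vectors $\nabla f_l(z)-Lz$.
\end{description}
\end{algorithm}

All subproblems are explicit coercive convex programs in $2n$ variables, and we treat them as solved exactly. A trimmed solution in Step 3 exists by the proof of Lemma \ref{lem:basic}, with $\hat f$ and $L$ in place of $f$ and $\mu$. The algorithm uses values and gradients of $f$ at $N+1$ points.

\begin{proposition}\label{prop:alg}
Under (A1) and (A2), Algorithm \ref{alg} has the following properties.
\begin{enumerate}
\item[(i)] If some $y\in U$ satisfies $\|y-z^0\|\le R$ and $f(y)+\psi(|y|)\le\tau$, then $\Gamma^\psi(z,u)\le\tau+\epsilon$.
\item[(ii)] $\Phi_l(x)\le\tau_l+\hat\xi+2m\varrho^2/L$ for odd $l$, and $\Phi_l(x)\le\tau_l+\hat\xi$ for even $l$.
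\end{enumerate}
\end{proposition}
\begin{proof}
Put $\Theta:=\max_l(\Gamma^\psi_l-\tau_l)$ and $K:=L-\mu$. In Step 2, the maximum is a convex minorant of $\Theta$, and the whole objective is a majorant of $\Theta$. The optimality of $(z^{k+1},u^{k+1})$ therefore gives, for every $(\bar z,\bar u)\in\Omega$,
\[
\Theta(z^{k+1},u^{k+1})+\tfrac K2\|\bar z-z^{k+1}\|^2\le\Theta(\bar z,\bar u)+\tfrac K2\|\bar z-z^k\|^2 .
\]
The choice $(\bar z,\bar u)=(z^k,u^k)$ shows that $\Theta(z^k,u^k)$ is nonincreasing for $k\ge1$. Now choose $(\bar z,\bar u)=(y,|y|)$, where $\Theta\le0$, and sum over $k$. We get $\Theta(z^N,u^N)\le KR^2/(2N)\le\epsilon$, which is (i).

The function $\hat f_l-\frac L2\|\cdot\|^2$ is affine with gradient $\nabla f_l(z)-Lz$. So (A1) and \eqref{eq:round} give
\[
f_l(x)\le\hat f_l(x)\le\hat f_l(z')+\tfrac L2\left(\|q\|^2-\|z'\|^2\right).
\]
By (A2) and \eqref{eq:round}, $w_i(q)-2m\varrho^2/L\le w_i(|x|)\le w_i(q)$. This proves (ii).
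\end{proof}

\begin{theorem}\label{thm:cover}
Assume (A1) and (A2), and let $\epsilon>0$. Run on a grid of targets, Algorithm \ref{alg} uses at most $(2+2LR_F^2/\epsilon)^{2m+1}$ evaluations and returns a finite set $X\subset U$ with the following property. For every $y\in U$, there is an $x\in X$ such that, for all $i$,
\[
\overline G_i(x)\le\overline G_i(y)+2\epsilon,\qquad
\underline G_i(x)\le\underline F_i(y)-w_i\left(|y|/\sqrt\kappa\right)+2\epsilon+2m\varrho^2/L .
\]
\end{theorem}
\begin{proof}
Take $\alpha:=\kappa^{-1/2}$, $\psi:=\phi^\alpha$, $z^0:=0$ and $R:=R_F$. By Lemma \ref{lem:basic}(ii), a point $y$ with $\|y\|>R$ may be replaced by $0$. For $\|y\|\le R$, each component of $f(y)+\psi(|y|)$ differs from its value at $0$ by at most $\frac{\mu+L}2R^2\le LR^2$. Run the algorithm for each point of a grid of mesh $\epsilon$ that covers this cube. This gives the stated count. Some grid point $\tau$ satisfies $\tau-\epsilon\le f(y)+\psi(|y|)\le\tau$, and for it $\Gamma^\psi(z,u)\le\tau+\epsilon$ by Proposition \ref{prop:alg}(i).

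In Step 3, test the pair $(z,q)$ with $q_j:=\left(z_j^2+(u_j^2-z_j^2)/\kappa\right)^{1/2}$. It satisfies
\[
|z|\le q,\qquad \alpha u\le q\le u,\qquad \tfrac L2\left(\|q\|^2-\|z\|^2\right)=\tfrac\mu2\left(\|u\|^2-\|z\|^2\right).
\]
Since each $w_i$ is nondecreasing, $\phi(q)\le\phi^\alpha(u)$. Hence $\hat\xi\le\epsilon$, and Proposition \ref{prop:alg}(ii) completes the proof.
\end{proof}

\section{Complexity Analysis}\label{sec:complexity}
In this section, we show that neither the counterpart nor the algorithm can be substantially improved. For $L'>L$ and an integer $T\ge1$, we put
\begin{equation}\label{eq:delta}
\Lambda:=\frac{(L-\mu)(L'-\mu)}{\mu(L'-L)},\qquad
\Delta_T:=\frac{m\varrho^2}{\mu}\bigl(4+10\Lambda\ln(8mT)\bigr),\qquad R_0:=\frac{2\varrho\sqrt n}{\mu}.
\end{equation}
The number $\Delta_T$ does not depend on $n$ or on $F$. If $L'=2L$, then $\Lambda<2\kappa$.

\subsection{Hiding a Point}
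The counterpart evaluates $h_l$ at $z$, whereas the MIOP must evaluate it at a rounding $y$ of $(z,u)$. We lower $h_l$ at $y$ almost to the value $h_l(z)$, in a way that few points can detect. The modification must preserve convexity, smoothness and the order of the boundary functions.

\begin{lemma}\label{lem:hide}
Fix $z,y\in\R^n$, $0<K<K'$ and $\eta>0$. There is an order-preserving map $h\mapsto\tilde h$, from the $C^2$ functions with $0\le\nabla^2h\le KI$ to the $C^2$ functions with $0\le\nabla^2\tilde h\le K'I$, such that
\begin{enumerate}
\item[(i)] $\tilde h(y)\le h(z)+2\eta$;
\item[(ii)] $\tilde h=h$ near every point $p$ that satisfies
\[
\nabla h(p)^\top(y-z)<\eta+\tfrac12\left(\tfrac1K-\tfrac1{K'}\right)\|\nabla h(p)-\nabla h(z)\|^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Translate so that $z=0$, and put $\beta:=1-K/K'\in(0,1)$. For $\theta<1/\beta$, let
\[
H(x,\theta):=(1-\beta\theta)\,h\!\left(\frac{x-\theta y}{1-\beta\theta}\right)+\beta\theta\,h(0).
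\]
This function is $C^2$. It is jointly convex, because its first term is the perspective of $h$ composed with an affine map.

Choose a $C^1$ function $S:\R\to[0,1]$ that equals $0$ on $(-\infty,\eta]$, equals $1$ on $[2\eta,\infty)$, and increases strictly in between. Define $\omega$ on $[0,1]$ by $\omega(0)=0$ and $\omega'=(S|_{[\eta,2\eta]})^{-1}$. Then $\omega$ is strictly convex and $\omega(1)\le2\eta$. Set
\[
\tilde h(x):=\min_{0\le\theta\le1}\left\{H(x,\theta)+\omega(\theta)\right\}.
\]
This map preserves order, and $\tilde h$ is convex as a partial minimum of a convex function. Since $H(y,1)=h(0)$, item (i) holds.

The unique minimizer $\theta(x)$ is characterized by
\begin{equation}\label{eq:fixed}
\theta-S\left(-\partial_\theta H(x,\theta)\right)=0 .
\end{equation}
Indeed, \eqref{eq:fixed} says that $\partial_\theta H+\omega'$ is zero if $0<\theta<1$, nonnegative if $\theta=0$, and nonpositive if $\theta=1$. Every solution of \eqref{eq:fixed} lies in $[0,1]$. Its left side is $C^1$, with $\theta$-derivative $1+S'\,\partial^2_\theta H\ge1$. By the implicit function theorem, $\theta(\cdot)$ is $C^1$.

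For fixed $x$, the function $H(\cdot,\theta(x))+\omega(\theta(x))$ majorizes the convex function $\tilde h$ and touches it at $x$. So $\tilde h$ is differentiable, with $\nabla\tilde h(x)=\nabla_xH(x,\theta(x))$. This gradient is $C^1$, and thus $\tilde h$ is $C^2$. The same touching gives
\[
\nabla^2\tilde h(x)\le\nabla_x^2H(x,\theta(x))\le\tfrac{K}{1-\beta}I=K'I .
\]
Finally, by \eqref{eq:coco},
\[
-\partial_\theta H(p,0)=\nabla h(p)^\top y-\beta\left(h(0)-h(p)+\nabla h(p)^\top p\right)
\le\nabla h(p)^\top y-\tfrac{\beta}{2K}\|\nabla h(p)-\nabla h(0)\|^2 .
\]
As $\beta/K=1/K-1/K'$, the hypothesis of (ii) gives $-\partial_\theta H(x,0)<\eta$ for all $x$ near $p$. For such $x$, the value $\theta=0$ solves \eqref{eq:fixed}, so $\tilde h(x)=h(x)$.
\end{proof}

\begin{proposition}\label{prop:hide}
Let $F\in\F(\mu,L)$, $L'>L$ and $T\ge1$. Let $\psi$ be admissible and $(z,u)\in\Omega$. There is a random pair $(\tilde F,y)\in\F(\mu,L')\times U$ with the following properties.
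\begin{enumerate}
\item[(i)] In every outcome, $\tilde F=F$ near $z$, $\|y-z\|\le R_0$, and $\tilde f(y)+\psi(|y|)\le\Gamma^\psi(z,u)+\Delta_T$.
\item[(ii)] For any fixed $T$ points, with probability at least $3/4$, $\tilde F=F$ near all of them.
\item[(iii)] For any method with a fixed input, with probability at least $3/4$, its first $T$ evaluations on $F$ and on $\tilde F$ are made at the same points and give the same answers.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $b:=\varrho/\mu$. By Lemma \ref{lem:basic}(iii), we may assume that $(z,u)$ is $b$-trimmed. Let $y$ be its random rounding along the vectors $\nabla h_l(z)$. Put
\[
K:=L-\mu,\qquad K':=L'-\mu,\qquad \gamma:=\frac1K-\frac1{K'}=\frac1{\mu\Lambda},\qquad \eta:=\frac{5mb^2}{\gamma}\ln(8mT).
\]
Then $\Delta_T=2\eta+4m\varrho b$. Apply the map of Lemma \ref{lem:hide} to every $h_l$, and put $\tilde f_l:=\tilde h_l+\frac\mu2\|\cdot\|^2$. Since the map preserves order, these are the boundary functions of some $\tilde F\in\F(\mu,L')$. By \eqref{eq:round}, $\|y-z\|\le R_0$ and
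\[
\tilde f_l(y)+\psi_l(|y|)\le h_l(z)+2\eta+\tfrac\mu2\|u\|^2+\psi_l(u)+2m\varrho b\le\Gamma_l^\psi(z,u)+\Delta_T .
\]
Moreover, $\nabla h_l(z)^\top(y-z)=0$, so Lemma \ref{lem:hide}(ii) applies at $p=z$. This proves (i).

Fix $p$ and $l$, and put $g:=\nabla h_l(p)-\nabla h_l(z)$. By Lemma \ref{lem:hide}(ii), $\tilde h_l=h_l$ near $p$ unless
\[
g^\top(y-z)\ge\eta+\tfrac\gamma2\|g\|^2 .
\]
Put $t:=\gamma/(5mb^2)$. By Markov's inequality and Lemma \ref{lem:round}(iii), in which $d+1\le5m$, this event has probability at most
\[
\exp\left(\tfrac52mb^2t^2\|g\|^2-t\eta-\tfrac{t\gamma}2\|g\|^2\right)=e^{-t\eta}=\frac1{8mT}.
\]
A union bound over the $2m$ functions and the $T$ points proves (ii).

For (iii), fix the random choices of the method and apply (ii) to its first $T$ evaluation points on $F$. If $\tilde F=F$ near these points, then the two runs agree by induction.
\end{proof}

If $F_i$ is real-valued, then so is $\tilde F_i$. If in addition $w_i$ is linear, the $gH$-Hessian of the modified objective is the positive definite matrix $\nabla^2\tilde F_i$. Thus positive definiteness of the $gH$-Hessians does not remove the obstruction.

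\subsection{Optimality of the Counterpart on Every Instance}
To prove that a point or a set is nearly efficient, one must prove that certain targets are not attained.

\begin{definition}
A finite set $P\subset\R^n$ \emph{excludes} $\tau$ for $F$ in $\F(\mu,L')$ if the problem \eqref{eq:miop} fails to attain $\tau$ whenever $F$ is replaced by a map $\tilde F\in\F(\mu,L')$ that coincides with $F$ near $P$.
\end{definition}

We now state the main result.

\begin{theorem}\label{thm:main}
Let \eqref{eq:miop} be any problem that satisfies (A1) and (A2). Let $L'>L$, $T\ge1$ and $\tau\in\R^{2m}$.
\begin{enumerate}
\item[(i)] If $\xi(\tau)>0$ and $(z,u)$ solves \eqref{eq:xi}, then the single point $z$ excludes $\tau$ for $F$ in $\F(\mu,L')$. Only the values and gradients of $f$ at $z$ are needed.
\item[(ii)] If $\xi(\tau)\le-\Delta_T$, then no set of $T$ points excludes $\tau$ for $F$ in $\F(\mu,L')$.
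\item[(iii)] Let $\xi(\tau)\le-\Delta_T$. Suppose that a method declares $\tau$ unattained with probability at most $1/4$ on each member of $\F(\mu,L')$ for which $\tau$ is attained. Then, on $F$, it makes this declaration within $T$ evaluations with probability at most $1/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
In the objective of \eqref{eq:xi}, replace each $h_l$ by its tangent plane at $z$. The new objective is convex, and it has the same value and directional derivatives at $(z,u)$. So $(z,u)$ minimizes it over $\Omega$, with value $\xi(\tau)$. Let $\tilde F\in\F(\mu,L')$ have the same values and gradients as $F$ at $z$. The convex functions $\tilde f_l-\frac\mu2\|\cdot\|^2$ lie above these tangent planes. Evaluating the new objective at $(x,|x|)$, we get
\[
\max_l\left(\tilde f_l(x)+\phi_l(|x|)-\tau_l\right)\ge\xi(\tau)>0\quad\text{for all }x\in U .
\]
This proves (i).

If $\xi(\tau)\le-\Delta_T$, then $\Gamma^\phi(z,u)+\Delta_T\le\tau$ for a solution $(z,u)$ of \eqref{eq:xi}. Apply Proposition \ref{prop:hide} with $\psi=\phi$. The target $\tau$ is attained for every outcome $\tilde F$. For any $T$ points, some outcome coincides with $F$ near all of them, which proves (ii). By Proposition \ref{prop:hide}(iii), the probability in (iii) exceeds the probability of a declaration on $\tilde F$ by at most $1/4$. The latter is at most $1/4$, and this completes the proof.
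\end{proof}

\begin{remark}
Consider the claim that no point improves all boundary values of a given $x$ by $\delta$. We have $\xi(\Phi(x)-\delta)=\xi(\Phi(x))+\delta$. Hence one evaluation proves the claim if $\delta>-\xi(\Phi(x))$, and $T$ evaluations cannot prove it if $\delta\le-\xi(\Phi(x))-\Delta_T$.

For $U=\R^n$, the optimality conditions of \eqref{eq:xi} show that $\xi(\Phi(x))=0$ if and only if there are weights $\lambda_l\ge0$ with sum $1$ such that
\[
g_jx_j+s_j|x_j|=0\quad\text{and}\quad|g_j-\mu x_j|\le\mu|x_j|+s_j\quad\text{for all }j,
\]
where $g:=\sum_l\lambda_l\nabla f_l(x)$ and $s:=\sum_l\lambda_l\nabla\phi_l(|x|)$. This global condition is of the type given in \cite{BT} for binary quadratic problems. Theorem \ref{thm:main} shows that no test based on derivatives at $T$ points improves on its quantitative form by more than $\Delta_T$.
\end{remark}

\begin{remark}
The logarithmic dependence on $T$ is sharp. Take $U=\R^n$, $m=1$ and
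\[
G_1(x)=\left[\tfrac L2\|x\|^2,\tfrac L2\|x\|^2\right]\oplus\bigoplus_{j=1}^n[-\varrho,\varrho]\odot x_j .
\]
The minimum of $\underline G_1$ is $-n\varrho^2/(2L)$, while that of $\Gamma^\phi_1$ is $-n\varrho^2/(2\mu)$. The tangent planes at the $T=2^n$ points of $\{\pm\varrho/L\}^n$ force $\tilde f_1(x)\ge\varrho\sum_j|x_j|-n\varrho^2/(2L)$. So these points certify the true minimum, and they improve on the counterpart by $\frac12(1-\kappa^{-1})(\varrho^2/\mu)\log_2T$.
\end{remark}

\subsection{Optimality of the Algorithm}
We now turn from certifying bounds to finding points. In the next definition, the competing method receives both the target and a nearby starting point. Its outputs are counted as evaluations.

\begin{definition}
Let $\psi$ be admissible. A method \emph{meets $\psi$ on $\F(\mu,L')$ with $T$ evaluations} if the following holds for every $F\in\F(\mu,L')$ and every input $(\tau,z^0)$. If some $y\in U$ satisfies $\|y-z^0\|\le R_0$ and $f(y)+\psi(|y|)\le\tau$, then, with probability at least $1/2$, one of the first $T$ evaluation points is an $x\in U$ with $\Phi(x)\le\tau$.
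\end{definition}

\begin{lemma}\label{lem:transfer}
Suppose that some method meets $\psi$ on $\F(\mu,L')$ with $T$ evaluations, and let $\mu<L<L'$. Then, for every $F\in\F(\mu,L)$ and every $(z,u)\in\Omega$, some $x\in U$ satisfies $\Phi(x)\le\Gamma^\psi(z,u)+\Delta_T$.
\end{lemma}
\begin{proof}
Run the method with the input $\tau:=\Gamma^\psi(z,u)+\Delta_T$ and $z^0:=z$ on the random map $\tilde F$ of Proposition \ref{prop:hide}. With probability at least $1/2$, one of its first $T$ points is an $x\in U$ with $\tilde f(x)+\phi(|x|)\le\tau$. With probability at least $3/4$, we have $\tilde f=f$ at all these points. The two events therefore intersect.
\end{proof}

\begin{theorem}\label{thm:universal}
Assume (A2). Let $\psi$ be admissible and $L'>L$, and suppose that some method meets $\psi$ on $\F(\mu,L')$ with $T$ evaluations. Run Algorithm \ref{alg} with $\psi$ on any $F\in\F(\mu,L)$. If some $y\in U$ satisfies $\|y-z^0\|\le R$ and $f(y)+\psi(|y|)\le\tau$, then the output satisfies
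\[
\Phi(x)\le\tau+\epsilon+\Delta_T+2m\varrho^2/L .
\]
\end{theorem}
\begin{proof}
Let $(z,u)$ and $\hat f$ be as in the algorithm. We wish to apply Lemma \ref{lem:transfer} to $\hat f$, but its components need not be ordered. So fix $L''\in(L,L')$, and put
\[
f^*_l:=\hat f_l\ \text{ for odd }l,\qquad f_l^*:=\hat f_l+\tfrac{L''-L}2\|\cdot-z\|^2+C\ \text{ for even }l .
\]
Each difference $\hat f_{2i}-\hat f_{2i-1}$ is affine. Hence, for large $C$, these are the boundary functions of a member of $\F(\mu,L'')$. Let $\Delta''_T$ be given by \eqref{eq:delta} with $L''$ in place of $L$. Apply Lemma \ref{lem:transfer} to this member at $(z,u)$. Cancel $C$, drop the added nonnegative quadratic, and use $\hat f(z)=f(z)$. We obtain a point $x'\in U$ with
\[
\hat f(x')+\phi(|x'|)\le\Gamma^\psi(z,u)+\Delta_T''\le\tau+\epsilon+\Delta_T'',
\]
where the last inequality is Proposition \ref{prop:alg}(i). Testing $(x',|x'|)$ in Step 3 gives $\hat\xi\le\epsilon+\Delta''_T$. Let $L''$ decrease to $L$, and apply Proposition \ref{prop:alg}(ii).
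\end{proof}

On the class $\F(\mu,L')$, Theorem \ref{thm:cover} achieves the factor $\sqrt{\mu/L'}$. The next result shows that this factor is sharp, already for linear interval terms.

\begin{theorem}\label{thm:sharp}
Let $U=\R^n$, let $w_i(u)=\varrho\sum_ju_j$ for all $i$, and let $\sqrt{\mu/L'}<\alpha\le1$. There is a $c>0$, depending only on $m$, $\alpha$ and $L'/\mu$, such that for all large $n$, every method that meets $\phi^\alpha+cn\varrho^2/\mu$ on $\F(\mu,L')$ with $T$ evaluations has $T\ge e^{cn}$.
\end{theorem}
\begin{proof}
Let $L$ be the midpoint of $\mu/\alpha^2$ and $L'$, and take $f_l:=\frac L2\|\cdot\|^2$ for all $l$. Apply Lemma \ref{lem:transfer} with $z=0$ and $u_j=\alpha\varrho/\mu$. It gives a point $x$ with
\[
-\frac{n\varrho^2}{2L}\le\Phi_1(x)\le-\frac{\alpha^2n\varrho^2}{2\mu}+\frac{cn\varrho^2}{\mu}+\Delta_T .
\]
Hence $m\left(4+10\Lambda\ln(8mT)\right)\ge n\left(\frac12(\alpha^2-\mu/L)-c\right)$. Since $\alpha^2>\mu/L$, the claim follows for small $c$.
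\end{proof}

By Proposition \ref{prop:hide}(i), all maps used in this proof have zero gradients at the origin, so that $R_F=R_0$. On these maps, with $\epsilon$ a fixed multiple of $n\varrho^2/\mu$, the evaluation count of Theorem \ref{thm:cover} does not depend on $n$. Thus the count jumps from bounded to exponential at $\alpha=\sqrt{\mu/L'}$.

\subsection{Arbitrary Interval Terms of One Variable}
Let now $U:=\{x:lb\le x\le ub\}$ be any compact box, and let
\begin{equation}\label{eq:separable}
G_i(x):=F_i(x)\oplus\bigoplus_{j=1}^nW_{ij}(x_j),
\end{equation}
where the $W_{ij}$ are known IVMs with $\varrho$-Lipschitz boundary functions. No smoothness or convexity is required of them. An example is $[1,2]\odot\sin x_j$.

Let $\chi_j(t)\in\R^{2m}$ list the boundary values of $W_{1j}(t),\ldots,W_{mj}(t)$, each increased by $\frac\mu2t^2$. Then $\Phi(x)=h(x)+\sum_j\chi_j(x_j)$. Let $C_j$ be the convex hull of the graph of $\chi_j$ over $[lb_j,ub_j]$, which is compact. The counterpart minimizes $h(z)+\sum_jv_j$ subject to $(z_j,v_j)\in C_j$ for all $j$, and $\xi(\tau)$ is defined from it as in \eqref{eq:xi}.

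\begin{theorem}\label{thm:separable}
Under (A1), Theorem \ref{thm:main} holds for the problem \eqref{eq:separable} and this counterpart, with the same $\Delta_T$.
\end{theorem}
\begin{proof}
The proof of (i) is unchanged, with the feasible points $(x_j,\chi_j(x_j))_j$ in place of $(x,|x|)$.

For (ii) and (iii), write a minimizer as $(z_j,v_j)=(\E X_j,\E\chi_j(X_j))$, where $X_j$ takes finitely many values. Put $b:=\varrho/\mu$. Suppose that the values of $X_j$ have diameter greater than $2b$. Let $Y_j$ be the projection of $X_j$ onto $[a,a+2b]$. By the intermediate value theorem, we can choose $a\in[\min X_j,\max X_j-2b]$ so that $\E Y_j=z_j$. The positive and negative parts of $X_j-Y_j$ then have equal means, and so
\[
\tfrac\mu2\E\left(X_j^2-Y_j^2\right)\ge\mu\,\E\left[Y_j(X_j-Y_j)\right]=\mu b\,\E|X_j-Y_j|=\varrho\,\E|X_j-Y_j| .
\]
Thus $\E\chi_j(Y_j)\le\E\chi_j(X_j)$. We may therefore assume that all diameters are at most $2b$.

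Apply Lemma \ref{lem:round} to the laws of the $X_j$, with $c_j(t):=(t\,\partial_jh(z),\chi_j(t))\in\R^{4m}$. The resulting $y\in U$ satisfies $\nabla h_l(z)^\top(y-z)=0$ for all $l$. At most $4m$ of the $\pi_j$ are not point masses. For each of these, Jensen's inequality for $t^2$ and the Lipschitz bound give
\[
\chi_j(y_j)\le\int\chi_j\,d\pi_j+\varrho\int|t-y_j|\,d\pi_j(t)\le\int\chi_j\,d\pi_j+\varrho b .
\]
Define $\eta$ and $\tilde F$ as in the proof of Proposition \ref{prop:hide}. Then
\[
\tilde h(y)+\sum_j\chi_j(y_j)\le h(z)+\sum_jv_j+2\eta+4m\varrho b=h(z)+\sum_jv_j+\Delta_T .
\]
Since $4m+1\le5m$, the probability estimate in that proof remains valid. Items (ii) and (iii) follow as in Theorem \ref{thm:main}.
\end{proof}

\section{Application}\label{sec:application}
The portfolio problem in \cite{MGK} has two assets and no short sales, so its boundary functions never interchange. Consider instead $n$ risky assets with positions $|x|\le M$, where $M$ is finite and the balance is held in cash. Let the expected returns lie in $[d_j-\rho_j,d_j+\rho_j]$ and the covariances in $[\Sigma_{jk}-B_{jk},\Sigma_{jk}+B_{jk}]$, with $\Sigma$ and $B$ symmetric. Let $c$ be a $C^2$ trading cost. By \eqref{eq:coef}, the net loss and the risk have the form \eqref{eq:miop} with real-valued $F_i$:
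\[
F_1(x)=c(x)-d^\top x,\qquad w_1(u)=\rho^\top u,\qquad F_2(x)=x^\top\Sigma x,\qquad w_2(u)=u^\top Bu .
\]
Suppose that $\nabla^2c$ and $2\Sigma$ lie between $\mu I$ and $LI$, and that the spectral norm of $2B$ is at most $\mu$. Then (A1) and (A2) hold with $\varrho:=\max_j\max\{\rho_j,2(BM)_j\}$.

Theorem \ref{thm:cover} gives a finite list of portfolios without enumerating the $2^n$ long--short patterns. For every portfolio $y$, some member of the list matches the worst-case loss and the worst-case risk of $y$ within $2\epsilon$. The same member matches, within $2\epsilon+4\varrho^2/L$, the best-case loss and risk that $y$ has when the return radii are divided by $\sqrt\kappa$ and the covariance radii by $\kappa$.

\section{Conclusion and Future Directions}\label{sec:conclusion}
We have studied MIOPs that consist of a smooth strongly convex part and a known, coordinatewise interchanging interval term. Their efficient values can be far from those of the convex counterpart. Nevertheless, on every instance whose Hessians stay uniformly below the known bound, $T$ local evaluations improve on the counterpart by at most $\Delta_T$ (Theorems \ref{thm:main} and \ref{thm:separable}). Under (A1) and (A2), solving and rounding the counterpart covers the efficient set with the sharp factor $\kappa^{-1/2}$ (Theorems \ref{thm:cover} and \ref{thm:sharp}). It also reproduces, up to a logarithmic error, every admissible guarantee that another method gives under a larger Hessian bound (Theorem \ref{thm:universal}).

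We have not treated interchanges along general hypersurfaces, and we do not know the best dependence of $\Delta_T$ on $m$ and $\kappa$. It would also be useful to identify the counterpart for methods that know a Lipschitz constant of the Hessians.

\end{document}
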